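# A short proof of the exact inclusion theorem for Bayesian frequentist bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uncertainty regions with exact finite-sample coverage can be built around regularized least-squares estimates even when the noise and prior distributions are only partly known. One such construction is the Bayesian frequentist bound of Baggio, Carè, Scampicchio and Pillonetto. Their main theorem states that the region is a union of convex sets, contains the estimate when non-empty, and includes the unknown parameter with a prescribed probability. This note gives a short, self-contained proof. Both geometric claims follow from one norm inequality, and the coverage claim follows from the symmetry of one random array. We also show that the published sampling rule needs a change of sign for asymmetric priors, without which the coverage can be zero. The same proof covers hyperparameters estimated from data.

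*Key words:* system identification; uncertainty quantification; sign-perturbed sums; Monte Carlo tests; exact coverage

## 1 Introduction

We study confidence regions for the parameter of a linear regression whose coverage is exact at every sample size. The sign-perturbed sums (SPS) method [3] obtains such regions by comparing the residuals with copies whose signs have been flipped at random. The Bayesian frequentist bounds (BFB) of [1] let the parameter be random, and replace a residual by a fresh sample whenever its distribution is known.

The properties of BFB are established in [1, Theorem 1], by an argument adapted from [3]. It is the only proof of that theorem known to us, and it takes two lemmas and twenty-nine numbered displays. Its length comes from three steps (labelled S):

S1 coverage is derived by randomizing the noise a second time, composing the two randomizations, and applying a lemma on ranks with ties;

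S2 convexity is derived from a Schur complement, a splitting into two block matrices, and a congruence lemma;

S3 inclusion of the estimate is proved separately for the two outcomes of the tie-breaking rule, one of which needs an argument by contradiction on first and second derivatives.

Shorter arguments exist for related regions. The closest is due to Kolumbán, Vajk and Schoukens [7]. They obtain coverage from conditionally i.i.d. data sets and, for permuted residuals, obtain convexity from a projection matrix. Their computation uses the orthogonality of the perturbation, which fails for BFB. Their argument for including the estimate gives a non-strict inequality, so it leaves out the harder case of S3. The framework of [4] perturbs residuals by a group of transformations, whereas resampling a coordinate is not an invertible operation.

The proof given here removes all three steps and needs no auxiliary lemma. Several of its ingredients are known. The symmetry principle is that of Monte Carlo tests [2,5,6], and the property of random signs that we use is essentially [3, Lemma 1]. The projection comes from [7], with related factorizations and norm bounds in [8,9]. Our contribution consists of two simplifications, which we have not seen in this literature:

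- The test statistics are compared *without squaring them*. The estimate then minimizes their difference, by the triangle inequality, so ties need no separate treatment.
- Symmetry is checked one coordinate at a time, with the tie-breaking permutation treated as one more coordinate. Sign flips, fresh samples and ties then never interact.

Section 2 sets up the model and Section 3 explains the idea. Section 4 states the algorithm and the theorem. Section 5 discusses the sign of the prior samples, and Section 6 treats estimated hyperparameters. The proofs are in the Appendix.

## 2 Problem statement

The data $y\in\mathbb R^n$ and the unknown parameter $\theta^0\in\mathbb R^m$ satisfy

$$y=A\theta^0+B\nu,\qquad \theta^0=\mu+C\omega, \tag{1}$$

where $A,B,C,\mu$ are known, $B$ and $C$ are invertible, and $\nu,\omega$ are random. Put $N=n+m$ and

$$\Omega=\begin{bmatrix}B^{-1}A\\ C^{-1}\end{bmatrix},\qquad z=\begin{bmatrix}B^{-1}y\\ C^{-1}\mu\end{bmatrix}.$$

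The block $C^{-1}$ gives $\Omega$ full column rank. With $\|\cdot\|$ the Euclidean norm, the regularized estimate of [1, Eq. (4)] is

$$\hat\theta=\arg\min_\theta\|z-\Omega\theta\|^2=(\Omega^\top\Omega)^{-1}\Omega^\top z. \tag{2}$$

By (1), the residual at the true parameter is

$$e:=z-\Omega\theta^0=\begin{bmatrix}\nu\\-\omega\end{bmatrix}. \tag{3}$$

**Assumption 1** *The variables $e_1,\dots,e_N$ are independent, and their indices are partitioned into sets $\mathcal A$ and $\mathcal B$. The distribution of $e_t$ is known if $t\in\mathcal A$, and symmetric around zero if $t\in\mathcal B$.*

This is [1, Assumption 1], except that densities are not required. The goal is a region built around $\hat\theta$ that includes $\theta^0$ with probability $1-1/r$, for a given integer $r\ge2$.

## 3 Overview of BFB and the new proof

A candidate $\theta$ is tested by forming its residual $z-\Omega\theta$ and $r-1$ perturbed copies of it. Each of these vectors is scored by the length of its projection onto the range of $\Omega$. The candidate is rejected when the unperturbed residual has the highest score, with ties broken at random.

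At $\theta^0$, the $r$ vectors are statistically interchangeable. Exactly one of them wins, so the unperturbed one wins with probability $1/r$.

As for the shape of the region, the unperturbed score is the distance $\|\Omega(\theta-\hat\theta)\|$. Flipping, erasing and projecting never lengthen a vector, so on moving from $\hat\theta$ to $\theta$ no perturbed score can gain more than this distance. Hence $\hat\theta$ passes every comparison that any other candidate passes. The same fact about lengths, squared, gives convexity.

## 4 Bayesian frequentist bounds

For $i=1,\dots,r-1$ and $t=1,\dots,N$, generate

$$\begin{cases}\xi_t^i=0,\quad \zeta_t^i\text{ distributed as }e_t, & \text{if } t\in\mathcal A,\\ \xi_t^i=\pm1\text{ with equal probability},\quad \zeta_t^i=0, & \text{if } t\in\mathcal B,\end{cases} \tag{4}$$

and draw a uniform permutation $\pi$ of $\{0,\dots,r-1\}$. All these draws are independent of one another and of $(\nu,\theta^0)$. Write $D_i=\operatorname{diag}(\xi_1^i,\dots,\xi_N^i)$ and $\zeta^i=(\zeta^i_1,\dots,\zeta^i_N)^\top$. The symbol $\le_{\pi,i}$ means $\le$ when $\pi(0)<\pi(i)$, and $<$ when $\pi(0)>\pi(i)$.

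**Algorithm 1** (BFB [1], in matrix form). With $R_N=\Omega^\top\Omega/N$, compute for $i=1,\dots,r-1$

$$Q_i=\tfrac1N\Omega^\top D_i\Omega,\qquad \psi_i=\tfrac1N\Omega^\top(D_iz+\zeta^i),$$

$$A_i=R_N-Q_iR_N^{-1}Q_i,\qquad b_i=Q_iR_N^{-1}\psi_i-R_N\hat\theta,\qquad c_i=\hat\theta^\top R_N\hat\theta-\psi_i^\top R_N^{-1}\psi_i.$$

Return $\Theta(y)=\bigcup_{i=1}^{r-1}\mathcal E_i$, where

$$\mathcal E_i=\{\theta\in\mathbb R^m:\ \theta^\top A_i\theta+2\theta^\top b_i+c_i\le_{\pi,i}0\}. \tag{5}$$

**Theorem 1 (Exact inclusion probability)** *Under (1) and Assumption 1, for every $r\ge2$:*

*(i) each $\mathcal E_i$ is convex;*

*(ii) each non-empty $\mathcal E_i$ contains $\hat\theta$, and hence so does $\Theta(y)$ if it is non-empty;*

*(iii) $\mathbb P(\theta^0\in\Theta(y))=1-1/r$.*

The proof is in Section 8.1. The choices $r=20$ and $r=100$ give the levels $0.95$ and $0.99$ stated in [1].

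**Remark 1** *For a prior component $\omega_k$ with known distribution, (4) samples from the law of $-\omega_k$, whereas [1] prescribes the law of $\omega_k$. The two rules coincide when these components are symmetric, as in all the experiments of [1]. Theorem 1 then applies to the published algorithm verbatim, even if the known components of $\nu$ are asymmetric. For asymmetric priors the change of sign cannot be omitted, as we show next.*

## 5 The sign of the prior samples

Take $n=m=1$, $A=B=C=1$, $\mu=0$ and $\mathcal A=\{1,2\}$. Then $R_N=1$, $Q_i=0$, $\psi_i=(\zeta^i_1+\zeta^i_2)/2$ and $\hat\theta-\theta^0=(\nu-\omega)/2$. Therefore

$$\theta^0\in\mathcal E_i\iff|\nu-\omega|\le_{\pi,i}|\zeta_1^i+\zeta_2^i|.$$

In both examples below, $\zeta_2^i$ is drawn from the law of $\omega$, as printed in [1].

**Example 1** Let $\nu$ be uniform on $[1,2]$ and $\omega$ uniform on $[-2,-1]$. Then $|\nu-\omega|\ge2$ and $|\zeta_1^i+\zeta_2^i|\le1$, so the coverage is zero for every $r$.

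**Example 2** Standardizing the noises does not help. Let $\nu$ and $-\omega$ be independent copies of $(\beta-p)/\sqrt{p(1-p)}$, where $\beta$ is Bernoulli with parameter $p\in(0,1/2)$. Then $\nu-\omega$ never vanishes, while $\zeta_1^i+\zeta_2^i\ne0$ has probability $2p(1-p)$. The coverage is thus at most $2p(r-1)$, which tends to zero with $p$.

The discrepancy arises just before Eq. (32) of [1], where $C^{-1}(\mu-\theta^0)$ is identified with $\omega$ instead of $-\omega$. Rule (4) samples from the law of this residual, so it appears to be the intended one.

## 6 Handling uncertainty in the priors

The argument also covers the second algorithm of [1], in which the prior may be wrong and may be tuned on $\bar y=(y_1,\dots,y_{\bar n})$, with $\bar n<n$.

**Assumption 2** *The data satisfy $y=A\theta^0+B\nu$ with $B$ diagonal and invertible, and the components of $\nu$ are as in Assumption 1. The vector $\theta^0$ is independent of $\nu$ and otherwise arbitrary. The invertible matrix $C$ used by the algorithm is a measurable function of $\bar y$.*

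Let $J=\{\bar n+1,\dots,n\}$. Algorithm 2 is Algorithm 1 with (4) used only for $t\in J$, and with $\xi_t^i=1$, $\zeta_t^i=0$ for $t\notin J$.

**Theorem 2** *Under Assumption 2, the sets returned by Algorithm 2 satisfy (i) and (ii), and almost surely*

$$\mathbb P(\theta^0\in\Theta(y)\mid\bar y,\theta^0)=1-1/r.$$

The proof is in Section 8.2. This recovers [1, Theorem 2]. The "ellipsoids" in that statement are sublevel sets of convex quadratics and may be degenerate.

## 7 Conclusions

The finite-sample properties of BFB rest on two facts: the perturbations do not increase distances, and at the true parameter they produce interchangeable residuals. The first gives the shape of the region for every realization, and the second gives its coverage. Implementations that use an asymmetric prior should draw the prior samples from the law of $-\omega$.

## References

[1] G. Baggio, A. Carè, A. Scampicchio, and G. Pillonetto. Bayesian frequentist bounds for machine learning and system identification. *Automatica*, 146:110599, 2022. Equation numbers refer to the accepted manuscript.

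[2] G. A. Barnard. Discussion of "The spectral analysis of point processes" by M. S. Bartlett. *Journal of the Royal Statistical Society, Series B*, 25:294, 1963.

[3] B. Cs. Csáji, M. C. Campi, and E. Weyer. Sign-perturbed sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models. *IEEE Transactions on Signal Processing*, 63(1):169–181, 2015.

[4] B. Cs. Csáji and K. B. Kis. Distribution-free uncertainty quantification for kernel methods by gradient perturbations. *Machine Learning*, 108(8):1677–1699, 2019.

[5] M. Dwass. Modified randomization tests for nonparametric hypotheses. *The Annals of Mathematical Statistics*, 28(1):181–187, 1957.

[6] J. Hemerik and J. Goeman. Exact testing with random permutations. *TEST*, 27:811–825, 2018.

[7] S. Kolumbán, I. Vajk, and J. Schoukens. Perturbed datasets methods for hypothesis testing and structure of corresponding confidence sets. *Automatica*, 51:326–331, 2015.

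[8] S. Szentpéteri and B. Cs. Csáji. Sample complexity of the sign-perturbed sums method. arXiv:2409.01243, 2024.

[9] S. Szentpéteri and B. Cs. Csáji. Distribution-free confidence ellipsoids for ridge regression with PAC bounds. arXiv:2601.13436, 2026.

## 8 Appendix

### *8.1 Proof of Theorem 1*

Let $P=\Omega(\Omega^\top\Omega)^{-1}\Omega^\top$ be the orthogonal projector onto the range of $\Omega$. Set $D_0=I$ and $\zeta^0=0$, and define the scores

$$T_i(\theta)=\big\|P\big(D_i(z-\Omega\theta)+\zeta^i\big)\big\|,\qquad i=0,\dots,r-1.$$

Since $\|Px\|^2=x^\top Px$, and $Pz=\Omega\hat\theta$ by (2), we have

$$T_0(\theta)^2=\|\Omega(\theta-\hat\theta)\|^2=N(\theta-\hat\theta)^\top R_N(\theta-\hat\theta),$$

$$T_i(\theta)^2=N(\psi_i-Q_i\theta)^\top R_N^{-1}(\psi_i-Q_i\theta),\qquad i\ge1.$$

Expanding shows that the quadratic in (5) equals $(T_0^2-T_i^2)/N$. As the scores are non-negative,

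$$\mathcal E_i=\{\theta:\ T_0(\theta)-T_i(\theta)\le_{\pi,i}0\}. \tag{6}$$

*(i) Convexity.* Neither $P$ nor $D_i$ increases norms, so

$$\|PD_i\Omega v\|\le\|\Omega v\|\qquad\text{for all }v\in\mathbb R^m. \tag{7}$$

Hence $Nv^\top A_iv=\|\Omega v\|^2-\|PD_i\Omega v\|^2\ge0$. The quadratic in (5) is therefore convex, and so are its sublevel sets, strict or not.

*(ii) Inclusion of the estimate.* By the triangle inequality and (7),

$$T_i(\theta)\le T_i(\hat\theta)+\|PD_i\Omega(\theta-\hat\theta)\|\le T_i(\hat\theta)+T_0(\theta).$$

Since $T_0(\hat\theta)=0$, this says that $\hat\theta$ minimizes $T_0-T_i$. A minimizer lies in every non-empty sublevel set, strict or not, and (6) is such a set.

*(iii) Coverage.* Form the $(N+1)\times r$ array whose column $i$, for $i=0,\dots,r-1$, is the vector $D_ie+\zeta^i$ followed by the entry $\pi(i)$. Its rows are independent. The law of each row is unchanged by permuting its entries:

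- For $t\in\mathcal A$, the row $(e_t,\zeta_t^1,\dots,\zeta_t^{r-1})$ is i.i.d.
- For $t\in\mathcal B$, the row is $(e_t,\xi_t^1e_t,\dots,\xi_t^{r-1}e_t)$. Given $|e_t|=a>0$, it is uniform on $\{-a,a\}^r$, because each point arises from exactly one of the $2^r$ equally likely values of $(\operatorname{sign}e_t,\xi_t^1,\dots,\xi_t^{r-1})$. Given $e_t=0$, it is zero.
- The last row is a uniform permutation.

The law of the array is therefore unchanged by permuting its columns.

By (3), the pair $(T_i(\theta^0),\pi(i))$ is a fixed function of column $i$, the same function for every $i$. These $r$ pairs are distinct, so exactly one is lexicographically largest. By the column symmetry, each is the largest with probability $1/r$. By (6), $\theta^0\notin\mathcal E_i$ exactly when pair $0$ exceeds pair $i$. Thus $\theta^0\notin\Theta(y)$ exactly when pair $0$ is the largest, which has probability $1/r$. □

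### *8.2 Proof of Theorem 2*

Identity (6) and parts (i) and (ii) hold for any vectors $\zeta^i$ and any diagonal $D_i$ with entries in $[-1,1]$, so they apply to Algorithm 2.

For the coverage, put $e=z-\Omega\theta^0$ and condition on $(\bar y,\theta^0)$. This fixes $C$, and hence $P$. Because $B$ is diagonal, it also fixes $e_t$ for every $t\notin J$. The corresponding rows of the array are then constants of the form $(e_t,\dots,e_t)$.

Moreover, $(\bar y,\theta^0)$ is a function of $(\theta^0,\nu_1,\dots,\nu_{\bar n})$, while $e_t=\nu_t$ for $t\in J$. The conditioning therefore does not change the joint law of the remaining rows. So the rows are again independent and permutation invariant, and the last paragraph of Section 8.1 applies to the conditional law. □
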